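# Knapsack Approximation by Recurrent Neural Networks of Polylogarithmic Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Skutella constructed a recurrent ReLU network of depth five and width $w$ that reads the $n$ items of a Knapsack instance one at a time and achieves the approximation ratio $1-O(n^2/\sqrt w)$. We show that depth two, that is, one hidden layer, suffices for the ratio
$$1-O\big(\log^2 n\,/\,w^{2/3-\delta}\big),$$
for every fixed $\delta>0$. The width needed for error $\varepsilon$ thus drops from $O(n^4/\varepsilon^2)$ to $O((\log^2 n/\varepsilon)^{3/2+\delta})$. Profits remain unbounded integers, sizes remain arbitrary reals, and the capacity is respected exactly. We also prove that the dependence on $n$ cannot be removed. Every recurrent ReLU network with error $\varepsilon$ needs a state of dimension $\Omega(\varepsilon^{-1}\log(\varepsilon n))$. This bound is unconditional and holds for any depth, any real weights, and any way of decoding the final state.

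## 1. Introduction

Neural networks (NNs) are often used as heuristics for combinatorial optimization, usually without a guarantee on the result. Explicit constructions show which guarantees a network of a given size can support. Recurrent neural networks (RNNs) are natural candidates, since one cell can process a long input piece by piece. This advantage is limited if the cell must be much larger than the whole input, as in the approximation scheme of Hertrich and Skutella (2023) for the Knapsack Problem. We therefore ask:

> *How fast must the width of an RNN grow with the number of items if it is to approximate the Knapsack Problem to a prescribed accuracy?*

We show that the growth is at least logarithmic and at most polylogarithmic.

### The Knapsack Problem

An instance consists of items with profits and sizes, and one seeks a most profitable subset that fits into a given capacity. The problem is NP-hard, but rounding profits in its dynamic program gives a fully polynomial-time approximation scheme (Ibarra and Kim 1975). An RNN works under two further restrictions. It has no time left after reading the last item. It also computes a continuous function, so it cannot branch on a comparison of real sizes.

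### Related work

Hertrich and Skutella (2023) give an exact RNN of pseudo-polynomial width. They also give the *FPTAS-NN*, which has depth five and width $O(n^4/\varepsilon^2)$ and achieves ratio $1-\varepsilon$. They ask for smaller widths, and for lower bounds that do not come from NP-hardness. We know of no published improvement of their tradeoff.

Hertrich and Sering (2021) construct networks for maximum flows, and Hertrich and Stargalla (2026) prove lower bounds for tropical circuits with scalar multiplication. Bakaev et al. (2025) and Brunck et al. (2026) reduce the depth needed to compute maxima. Communication arguments give lower bounds for RNNs whose state has a bounded number of bits (Sanford et al. 2023, Bhattamishra et al. 2024). They do not apply to exact real arithmetic.

Our construction borrows several algorithmic ideas. Chan (2018) merges rounded Knapsack tables along a balanced tree, and Henzinger et al. (2023) maintain such trees dynamically; see Chen et al. (2026) for recent offline schemes. Keeping logarithmically many summaries and rebuilding them in the background goes back to Bentley and Saxe (1980) and Overmars and van Leeuwen (1981). We move data with switching networks (Beneš 1965, Dolev et al. 1983). Our lower bound adapts the recursive adversary of Cormode and Veselý (2020) for comparison-based quantile summaries.

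### Our contribution

The following table compares the bounds for ratio $1-\varepsilon$, where $\delta>0$ is any constant.

| | Depth | Width |
|---|---|---|
| Hertrich and Skutella (2023) | 5 | $O(n^4/\varepsilon^2)$ |
| Upper bound (Theorem 1) | 2 | $O((\log^2 n/\varepsilon)^{3/2+\delta})$ |
| Lower bound (Theorem 6) | any | $\Omega(\log(\varepsilon n)/\varepsilon)$ |

The construction in Section 3 improves the dependence on $n$ exponentially, lowers the exponent of $1/\varepsilon$, and uses one hidden layer instead of four. It accepts the same instances as the FPTAS-NN and gives the same feasibility guarantee.

In Section 4 we prove the lower bound. The new step is to show that, on sizes of widely different magnitudes, a state of dimension $d$ remembers the magnitudes of at most $d$ items. As a bound on the state dimension alone, the result is tight up to logarithmic factors (Proposition 9).

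### Uniformity and the scope of the bounds

Like Hertrich and Skutella, we count neurons and assume exact arithmetic. For fixed $\delta$, our weights are rational and computable in time polynomial in $n$ and $1/\varepsilon$, so the construction is uniform. We do not claim that their bit lengths are polylogarithmic, and the constant depending on $\delta$ is large. The lower bound needs neither uniformity nor a complexity assumption.

## 2. Preliminaries

### Neural networks with rectified linear units

Let $\sigma(x)=\max\{0,x\}$ and $[k]=\{1,\dots,k\}$. Logarithms without a stated base are binary. A hidden neuron of an NN applies $\sigma$ to an affine function of the inputs and of the neurons in all earlier layers. Output neurons are affine. The *size* is the number of hidden neurons, and the *depth* is the number of hidden layers plus one.

An RNN consists of a fixed initial state $h_0\in\mathbb R^d$, $d\ge1$, and an NN, its *cell*, that maps $(h_{i-1},p_i,s_i)$ to $h_i$. Its *width* is the maximum of $d$ and the sizes of the hidden layers. Counting $d$ does not change the width of the FPTAS-NN. Without it, a network with no hidden neurons could list the profits and sizes of all $2^n$ subsets.

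Each of the following operations takes one hidden layer.

- **(N1)** For an integer $y$, the indicator $[y>0]$ equals $\sigma(y)-\sigma(y-1)$. Hence we can compare an integer with a fixed rational multiple of another integer.
- **(N2)** For a bit $c$ and $|y|\le R$, we have $cy=\sigma(y+2Rc-R)-Rc$. The conjunction of $t$ bits is $\sigma(c_1+\dots+c_t-t+1)$.
- **(N3)** Every function of $k\in[K]$ is affine in $\sigma(k-1),\dots,\sigma(k-K+1)$. The same neurons serve any number of such functions.
- **(N4)** We have $\min\{x,y\}=y-\sigma(y-x)$.

We use two known results.

**Fact A** (Bakaev et al. 2025, Theorem 1 and Remark 1). *For $t\ge1$, the maximum of $3^t+2$ real numbers is computed by an NN with rational weights and $t+1$ hidden layers.*

**Fact B** (rearrangeability of Clos–Beneš networks; Beneš 1965). *Every permutation of $[a]^r$ is a composition of $2r-1$ permutations, the $t$-th of which changes only coordinate $\min\{t,2r-t\}$ of each point.*

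The decomposition in Fact B can be found in polynomial time by bipartite matching.

### Notation for the Knapsack Problem

Item $i$ has a positive integer profit $p_i$ and a size $s_i\in(0,1]$. The capacity is $1$. We write $p(I)$ and $s(I)$ for the total profit and size of a set $I$, and $p^{\rm OPT}$ for the optimum value. A *null item* has profit and size zero and is used only as internal padding.

Certain fixed pairs of state coordinates $(\hat p_j,\hat s_j)$ are called *candidates*. The value found by the RNN is
$$p^{\rm NN}=\max\{\hat p_j:\hat s_j\le1\},$$
evaluated immediately after the last item. The FPTAS-NN is read in the same way, with the multiples of its rounding unit as the $\hat p_j$.

## 3. An RNN of Depth Two and Polylogarithmic Width

We first explain the construction and state its guarantee. The second subsection contains the proofs.

### High-level idea of the construction

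The FPTAS-NN rounds its table after every item, so its error accumulates over $n$ steps. We instead keep an *archive* of $O(\log n)$ tables and merge them so that each item takes part in only $O(\log n)$ merges. A geometric grid of $N=O(\varepsilon^{-1}\log n\log(n/\varepsilon))$ profit values is then fine enough.

A merge takes about $N^2$ operations, which we spread over $\Theta(\sqrt N)$ steps. The archive therefore lags behind the input. The $O(\sqrt N)$ missing items are handled by the usual dynamic program, on a grid that is $\sqrt N$ times finer. Both tasks cost $O(N^{3/2})$ operations per step.

Only bounded numbers can be switched on and off by (N2). Our tables therefore hold sizes only, and their profit values are defined relative to the total profit read so far. When this total grows, the tables are shifted. A stored fractional carry keeps the errors of these shifts from accumulating.

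Finally, we process $M$ items together using at most $M$ hidden layers, for a suitable constant $M$. Pipelining these layers leaves one hidden layer per item.

**Theorem 1.** *For every $\delta>0$ there is a constant $c_\delta$ with the following property. For all $n\ge2$ and $\varepsilon\in(0,1]$, there is an RNN of depth two and width at most*
$$c_\delta\,\big(\log^2 n/\varepsilon\big)^{3/2+\delta}$$
*such that, on every Knapsack instance with at most $n$ items:*

1. *for every candidate with $\hat s_j\le1$, some subset of the items has profit at least $\hat p_j$ and size at most $\hat s_j$;*
2. *$p^{\rm NN}\ge(1-\varepsilon)p^{\rm OPT}$.*

Solving for $\varepsilon$ gives the tradeoff stated in the abstract.

### Details of the construction and correctness

**Parameters.** Set
$$L=\lfloor\log n\rfloor+2,\qquad \ell^*=3L+41,\qquad E=\Big\lceil\frac{2(\ell^*+1)}{\varepsilon}\Big\rceil,\qquad \gamma=\frac{\varepsilon}{2n(n+1)}.$$
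Let $m$ be the least positive integer with $m^2\ge2E\lceil\log(1/\gamma)\rceil+\ell^*$, and put
$$N=m^2,\qquad W=mN,\qquad \beta=\Big(1+\frac1{Emn}\Big)^{mn}.$$
Then $L\le m$ and $N=O(\varepsilon^{-1}\log n\log(n/\varepsilon))$. The numbers $\beta^{1/m}$ and $\beta^{1/n}$ are rational. Since $1/(2E)\le\ln\beta\le1/E$, we have
$$\beta^{-N}\le\gamma\beta^{-\ell^*}\qquad\text{and}\qquad\beta^{-\ell^*-1}\ge1-\varepsilon/2.\tag{1}$$

We first describe an algorithm and then turn it into an RNN. A *packet* consists of $B$ consecutive items, where $B$ is a constant chosen later. The algorithm reads two packets per *round*, and $3m$ rounds form an *epoch*. The *running total* $\Pi$ is one plus the profit read so far.

For the analysis, fix a run of at most $n$ rounds, with final running total $\Pi^*$. Also fix a set $X$ of its items such that
$$s(X)\le1\qquad\text{and}\qquad p_i\ge\gamma\Pi^*\ \text{ for all }i\in X.\tag{2}$$

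**Tables.** A *table* has a step $\eta\in\{1,1/m\}$, an item set $I$, and a unit $U\in(0,\Pi^*]$ with $p(I)<\beta^\eta U$. It is *coarse* if $\eta=1$ and *fine* otherwise. Its entries are numbers $T[j]\in[0,2]$, indexed by $j\in\{0,\eta,2\eta,\dots,N\}\cup\{\infty\}$, with $T[\infty]=0$. Index $j$ stands for the profit $U\beta^{-j}$, where $\beta^{-\infty}=0$. Only the entries are stored.

A table is *sound* if, whenever $T[j]<2$, some subset of $I$ has profit at least $U\beta^{-j}$ and size at most $T[j]$. It has *loss* $\ell\ge0$ if, for every index $j$,
$$U\beta^{-j}\le\beta^{-\ell}p(X\cap I)\quad\Longrightarrow\quad T[j]\le s(X\cap I).$$
Loss $\ell$ implies every larger loss. Every table with $X\cap I=\emptyset$ has loss $0$. The *empty table* has $I=\emptyset$ and entry $2$ at every finite index.

We will use the following rounding property.

**(R)** *Let $x=\beta^{-\ell}p(X\cap I)$ with $0\le\ell\le\ell^*$. The least index $a$ with $U\beta^{-a}\le x$ satisfies $U\beta^{-a}\ge\beta^{-\eta}x$.*

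This is clear for $x=0$. Otherwise, (1) and (2) give $U\beta^{-N}\le x<\beta^\eta U$, so $a$ is finite. The claim follows from minimality if $a>0$, and from $x<\beta^\eta U$ if $a=0$.

**Operations.** For indices $j,a$, let $\psi(j,a)$ be the largest index $a'$, possibly $\infty$, with $\beta^{-a}+\beta^{-a'}\ge\beta^{-j}$. It exists because $a'=j$ qualifies.

- *Shift* by a multiple $k\ge0$ of $\eta$ to a new unit $U'$. Set $T'[j]=2$ for $j<k$ and $T'[j]=T[j-k]$ otherwise. The *excess* of the shift is $e=k-\log_\beta(U'/U)$. We require that $e\ge0$ or $k>N$.

- *Merge* two coarse tables with the same unit and disjoint item sets:
$$(T\oplus\bar T)[j]=\min_a\big(T[a]+\bar T[\psi(j,a)]\big).$$

- *Insert* a packet $Q$ into a fine table whose unit is the running total $\Pi$ just before $Q$. Put $\Pi'=\Pi+p(Q)$, and let $\iota(x)$ be the least fine index $j$ with $\Pi'\beta^{-j}\le x$. First shift by $k=\min\{\iota(\Pi),N+1/m\}$ to the unit $\Pi'$, obtaining $T'$. Then set
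$$T''[j]=\min_{Y\subseteq Q}\big(s(Y)+T'[\psi(j,a_Y)]\big),\qquad a_Y=\iota(p(Y)).\tag{3}$$
The numbers $k$, $a_Y$ and $s(Y)$ form the *descriptor* of $Q$.

- *Coarsen* or *refine* between a fine table with unit $\Pi>p(I)$ and a coarse table with unit $U\in(\Pi/\beta,\Pi]$. Coarsening keeps the entries at the coarse indices. Refining sets $T'[j]=2$ for $j<1$ and $T'[j]=T[\lfloor j\rfloor-1]$ for $1\le j\le N$.

The terms $a=\infty$ and $Y=\emptyset$ ensure that no entry exceeds $2$.

**Lemma 2.** *Applied to sound tables of loss $\ell$, each operation returns a sound table. The loss increases by at most $\max\{e,0\}$ for a shift, $1$ for a merge, $2/m$ for an insertion, $1$ for coarsening, and $2$ for refining, provided that the resulting bound is at most $\ell^*$.*

*Proof.* *Shift.* Suppose $e\ge0$. Then $U\beta^{-(j-k)}=\beta^eU'\beta^{-j}$, which gives soundness. If $U'\beta^{-j}\le\beta^{-\ell-e}p(X\cap I)$, then
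$$U\beta^{-(j-k)}\le\beta^{-\ell}p(X\cap I)<\beta^\eta U.$$
Hence $j\ge k$ and $T'[j]=T[j-k]\le s(X\cap I)$.

If $e<0$, then $k\ge N+\eta$, so all entries at finite indices become $2$. Moreover, $p(I)<\beta^\eta U<\beta^{-N}U'\le\gamma\Pi^*$, so $X\cap I=\emptyset$. The result is sound and has loss $0$.

*Merge.* For soundness, take the union of the two subsets that certify the minimizing term. For the loss, let $a$ and $a'$ be given by (R) for the item sets $I$ and $\bar I$. If $U\beta^{-j}\le\beta^{-\ell-1}p(X\cap(I\cup\bar I))$, then $\beta^{-a}+\beta^{-a'}\ge\beta^{-j}$, so $\psi(j,a)\ge a'$. Therefore
$$T[a]+\bar T[\psi(j,a)]\le s(X\cap I)+s(X\cap\bar I).$$

*Insertion.* The initial shift meets our requirement and has excess less than $1/m$. Soundness of (3) follows as for a merge. For $Y=X\cap Q$, property (R) gives $\Pi'\beta^{-a_Y}\ge\beta^{-1/m}p(Y)$. The argument for merges, with $a=a_Y$ and step $1/m$, shows that (3) adds at most $1/m$ to the loss.

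*Coarsening and refining.* Use
$$U\beta^{-j}\le\Pi\beta^{-j}\le\beta\,U\beta^{-j}\qquad\text{and}\qquad\Pi\beta^{-j}\le U\beta^{-(\lfloor j\rfloor-1)}\le\beta^2\,\Pi\beta^{-j},$$
respectively. After refining, the loss condition is vacuous for $j<1$, since $p(I)<\Pi$. ∎

**Units of the archive.** Let $\Pi_b$ be the running total at the start of epoch $b\ge1$. Put $\Pi_0=1$ and $x_b=\log_\beta(\Pi_b/\Pi_{b-1})$. We round $x_b$ to a floating-point number.

Let $\Lambda$ consist of $N+1$ and all numbers $t2^q/n\le N+1$ with integers $0\le t\le2N$ and $q\ge0$. Then $|\Lambda|=O(N\log(nN))=O(W)$. Let $\lambda_b$ be the least element of $\Lambda$ that is at least $x_b$, or $N+1$ if there is none. We have
$$\lambda_b-x_b\le x_b/N+1/n.\tag{4}$$
To see this, round up with $q=0$ if $nx_b\le2N$, and otherwise with a $q$ such that $N\le nx_b/2^q\le2N$.

Starting from $\theta_0=0$ and $U_0=1$, define
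$$k_b=\lfloor\theta_{b-1}+\lambda_b\rfloor,\qquad\theta_b=\theta_{b-1}+\lambda_b-k_b,\qquad U_b=\Pi_b\beta^{-\theta_b}.$$
Then $U_b\in(\Pi_b/\beta,\Pi_b]$. The shift by $k_b$ from $U_{b-1}$ to $U_b$ has excess exactly $\lambda_b-x_b$. If this is negative, then $k_b=N+1$, so the shift is always allowed.

**The algorithm.** The archive consists of coarse tables $A_0,\dots,A_L$ with disjoint item sets, and coarse tables $S_1,\dots,S_{L+1}$. The item set of $S_v$ is the union of those of $A_v,\dots,A_L$. The procedure $\mathrm{push}(v)$ performs, in this order,
$$A_{v+1}\leftarrow A_{v+1}\oplus A_v,\qquad A_v\leftarrow\text{empty},\qquad S_{v+1}\leftarrow A_{v+1}\oplus S_{v+2}.$$
Moving items from $A_v$ to $A_{v+1}$ changes only the union that belongs to $S_{v+1}$, so the stated relation is preserved.

There are also three fine tables. Table $F$ covers all items read so far, $G$ covers the current epoch, and $C$ is the next replacement for $F$. Initially, all tables are empty and have unit $1$.

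Let $\nu(b)$ be one plus the exponent of $2$ in $b$. As $b\le n$, we have $\nu(b)\le L-1$. Epoch $b$ proceeds as follows.

- **(E1)** At its start, shift all coarse tables by $k_b$ to the unit $U_b$, and let $A_0$ be the coarsening of $G$. Set $F\leftarrow C$, and reset $G$ to the empty table with unit $\Pi_b$.
- **(E2)** During rounds $1,\dots,m$, perform $\mathrm{push}(0)$ and then $\mathrm{push}(\nu(b))$. Let $C$ be the refinement of $S_1$ with unit $\Pi_b$.
- **(E3)** In round $m+t$, for $t\in[2m]$, insert packets $3t-2$, $3t-1$ and $3t$ of this epoch into $C$.
- **(E4)** In every round, insert the two new packets into $F$ and into $G$.

The packets in (E3) have already arrived, because $3t\le2(m+t)$. After (E2), table $C$ covers all earlier epochs. At the end of the epoch it has caught up and has unit $\Pi_{b+1}$.

**Lemma 3.** *After every round, $F$ is a sound table for all items read so far. Its unit is the running total, and it has loss $\ell^*$.*

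*Proof.* The claims on items, units and soundness follow from the description and Lemma 2.

We first bound the total loss caused by the shifts in (E1). These shifts matter only once the archive contains an item of $X$. If this first holds at the shift of epoch $b_0$, then $\Pi_{b_0-1}\ge\gamma\Pi^*$. By (1),
$$\sum_{b\ge b_0}x_b\le\log_\beta(1/\gamma)\le N.$$
There are at most $n$ epochs, so by (4) all these shifts together add at most $2$ to the loss. Let $D\le2$ denote the amount accumulated so far.

The $6m$ insertions of an epoch add at most $12$. Thus $G$ has loss $12$ and $A_0$ has loss $13$.

For $v\ge1$, $\mathrm{push}(v)$ occurs in the epochs $b\equiv2^{v-1}\pmod{2^v}$. Hence $\mathrm{push}(v-1)$ occurs at most twice before the first $\mathrm{push}(v)$, and at most twice between consecutive ones. So $A_v$ receives at most two merges before it is emptied again. By induction, it has loss $13+2v+D$.

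Table $S_{L+1}$ stays empty, and downward induction shows that $S_v$ has loss $13+2L+(L+1-v)+D$. In particular, $S_1$ has loss $3L+15$. Table $C$ therefore has loss $3L+17$ after (E2) and $3L+29$ after (E3). It then serves as $F$ for one epoch, which gives loss $3L+41=\ell^*$. ∎

**Implementation.** The weights of an RNN cannot change over time, so we need a fixed network that moves data according to a control value. The next lemma is a ReLU version of a generalized connector.

**Lemma 4.** *Fix an integer $r\ge1$, a bound $R$, and maps $\varphi_1,\dots,\varphi_K:[V]\to[V]$. There is an NN with $O(r)$ hidden layers and size $O_r(K+V^{1+1/r})$ that maps every $(z,k)\in[0,R]^V\times[K]$ to $(z_{\varphi_k(i)})_{i\in[V]}$.*

*Proof.* Increasing $V$ by a factor of at most $2^r$, assume $V=a^r$. By (N3), one layer supplies any number of bits that depend on $k$.

Suppose first that the maps are permutations, and decompose them by Fact B. In each of the $2r-1$ stages, an output has only $a$ possible sources, independently of $k$. Multiply each source by the appropriate bit using (N2), and add the results. A stage then takes one layer of $aV$ neurons. This also works for entries in $[-R,R]$.

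Now let $\varphi_k$ take the distinct values $i_1,\dots,i_t$ with multiplicities $\mu_1,\dots,\mu_t$. Permute $z$ so that $z_{i_1},\dots,z_{i_t}$ come first. Subtract from every entry except the first its predecessor, and use (N2) to set all entries after the $t$-th to zero. Permute again, so that the $u$-th entry moves to position $1+\mu_1+\dots+\mu_{u-1}$ for $u\in[t]$.

The prefix sums of this vector list each $z_{i_u}$ exactly $\mu_u$ times, and a third permutation puts the copies in place. Differences and prefix sums are linear and need no neurons. ∎

**Lemma 5.** *There is an absolute constant $c$ such that, for all $r,B\ge1$, one round of the algorithm is computed by a fixed NN with at most*
$$cr+3\big(\lceil B\log_32\rceil+1\big)$$
*hidden layers. Its size and the dimension of its state are $O_{r,B}(W^{1+1/r})$.*

*Proof.* The state contains:

- a vector $z$ of $O(W)$ numbers in $[0,2]$, holding all tables, scratch space, and the constants $0$ and $2$;
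- the running total $\Pi$ and the carry $\theta$;
- the round number $\tau\in[3m]$ and the $L$ bits of the epoch number $b$;
- a queue with the total profits and descriptors of the last $6m$ packets, initially filled with null packets.

Indices are encoded as integers in $\{0,\dots,W+1\}$. The only unbounded numbers are $\Pi$ and the packet profits, and they are updated linearly.

*Control values.* The code of $\iota(x)$ is the number of finite fine indices $j$ with $\Pi'\beta^{-j}>x$. So (N1) computes the two new descriptors with $O_B(W)$ neurons.

When $\tau=1$, we have $\Pi_b=\Pi$, and $\Pi_{b-1}$ is $\Pi$ minus the profits in the queue. Then
$$\lambda_b=\sum(\lambda'-\lambda)\,[\Pi_b>\beta^{\lambda}\Pi_{b-1}],\qquad k_b=\sum_{t=1}^{N+1}[n(\theta_{b-1}+\lambda_b)>nt-1],$$
where the first sum runs over consecutive elements $\lambda<\lambda'$ of $\Lambda$. Both formulas are covered by (N1), since $\theta_{b-1}$ and the elements of $\Lambda$ are multiples of $1/n$. We evaluate them in every round, but use (N2) to change $\theta$ only if $\tau=1$.

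The update of $\tau$ and tests of its value use (N3). The indicators of $\nu(b)=v$ and the carries for incrementing $b$ are conjunctions of bits and negated bits. All this takes an absolutely bounded number of layers and $O_B(W)$ neurons.

*Steps (E1) and (E2).* An *instruction* is a simultaneous update
$$z_i\leftarrow\min\{z_{\varphi(i)},\,z_{\varphi'(i)}+z_{\varphi''(i)}\}\qquad\text{for all }i.$$
Because $z$ contains the constants $0$ and $2$, one instruction can copy and reset entries arbitrarily. In particular, it can perform (E1) or a refinement.

For a merge, reserve $m$ accumulators for each output entry and initialize them to $2$. One instruction feeds a new term $T[a]+\bar T[\psi(j,a)]$ into every accumulator. After $\lceil(N+2)/m\rceil\le m+1$ instructions all terms have been used, and $m$ more instructions combine the accumulators. Thus (E2) consists of $O(m)$ instructions, which is an absolute constant per round.

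Each round therefore starts with one instruction determined by $(\tau,k_b)$, followed by a constant number determined by $(\tau,\nu(b))$. Instructions that are not needed leave $z$ unchanged. Each of the two pairs has an affine encoding as an integer of size $O(W)$. By Lemma 4 and (N4), these instructions take $O(r)$ layers and $O_r(W^{1+1/r})$ neurons.

*Steps (E3) and (E4).* Add the new descriptors to the queue. Lemma 4, controlled by $\tau$, selects the three descriptors for $C$. For $\tau\le m$ it selects the constant descriptor of a null packet, whose insertion changes nothing.

An insertion uses Lemma 4 once with control $k$, and then $2^B$ times in parallel with the controls $a_Y$. It ends with $W+2$ parallel minima of $2^B$ numbers. By Fact A, these take $\lceil B\log_32\rceil+1$ layers and $O_B(W)$ neurons. The tables $F$, $G$ and $C$ are treated in parallel, so at most three insertions occur in sequence. ∎

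*Proof of Theorem 1.* Let $r=\lceil2/\delta\rceil$. Since $3\log_32<2$, we can choose $B$, depending only on $r$, such that the network $\Phi$ of Lemma 5 has at most $M=2B$ hidden layers. It reads exactly $M$ items.

Place null items at all positions $u\le0$. Let $H_u$ be the initial state of the algorithm for $-2M<u\le-M$, and let
$$H_u=\Phi(H_{u-M};\text{ items }u-M+1,\dots,u)\qquad\text{for }u>-M.$$
Call this evaluation *job $u$*. Thus $H_u$ results from running the algorithm on the items up to position $u$, preceded by null items.

In step $t$, the RNN evaluates the $i$-th hidden layer of job $t-i+1$, for all $i\in[M]$ at once. After step $t$, its state holds $H_{t-M+1}$, together with the inputs and the evaluated layers of jobs $t-M+2,\dots,t$. Every neuron of step $t+1$ depends only on this state and on item $t+1$. The result of the job that finishes is affine in its inputs and hidden neurons.

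The cell therefore has one hidden layer. The state after step $0$ involves only null items, and we take it as $h_0$.

Let $F$ and $\Pi$ be taken from $H_{t-M+1}$. For every fine index $j$ and every subset $Y$ of the last $M-1$ positions, add the candidate
$$\big(\Pi\beta^{-j}+p(Y),\ F[j]+s(Y)\big).$$
These are linear in the other state coordinates. The total width is $O_\delta(W^{1+1/r})=O_\delta(N^{3/2+3\delta/4})$. Since $N=O(\varepsilon^{-1}\log^2n\,\log(2/\varepsilon))$, this is within the claimed bound.

Consider an instance with $t\le n$ items. The run that produces $H_{t-M+1}$ has $\lceil(t+1)/M\rceil\le n$ rounds, so Lemma 3 applies with $\Pi^*=\Pi$. Part 1 follows from the soundness of $F$.

For part 2, fix an optimum solution. Let $Y$ consist of its items among the last $M-1$ positions, and let $X$ consist of its earlier items of profit at least $\gamma\Pi$. Then (2) holds. Every single item is feasible, so $\Pi\le(n+1)p^{\rm OPT}$, and
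$$p(X)+p(Y)\ge p^{\rm OPT}-n\gamma\Pi\ge(1-\varepsilon/2)p^{\rm OPT}.$$
By Lemma 3, (R) and (1), some index $j$ satisfies $F[j]\le s(X)$ and $\Pi\beta^{-j}\ge(1-\varepsilon/2)p(X)$. The candidate for $j$ and $Y$ has size at most $1$ and profit at least $(1-\varepsilon/2)^2p^{\rm OPT}\ge(1-\varepsilon)p^{\rm OPT}$. ∎

Fact A saves only one layer. If the minima are computed by binary trees instead, then $\Phi$ has at most $2M$ hidden layers for large $B$. Evaluating two of them per step gives Theorem 1 with depth three.

## 4. A Lower Bound for RNNs of Arbitrary Depth

We now show that no fixed RNN achieves a small error for all $n$.

### High-level idea of the proof

A real coordinate can hold infinitely many bits, so counting states gives no bound. We instead use sizes of widely different magnitudes. Once their relative order is fixed, the state is an affine function of them, of rank at most $d$. All but $d$ of the sizes can then be changed substantially, while tiny corrections to the other $d$ keep the state exactly the same.

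Repeating such changes, following the recursion of Cormode and Veselý (2020), produces two sequences with equal states but very different numbers of items below some threshold. A final item that leaves exactly this much free capacity separates their optimum values.

**Theorem 6.** *Let $0<\varepsilon\le1/96$ and $n\ge4/\varepsilon$. Consider an RNN with state dimension $d$ and an arbitrary function $g:\mathbb R^d\to\mathbb R$. Suppose that*
$$(1-\varepsilon)p^{\rm OPT}\le g(h_n)\le p^{\rm OPT}$$
*for all instances with $n$ items and profits at most $n$. Then*
$$d\ge\frac{\lfloor\log_4(\varepsilon n)\rfloor}{96\,\varepsilon}.$$

### Details of the proof

We compute with finite formal sums $\sum_e c_e\xi^e$, with real coefficients and real exponents $e\ge0$. For a nonzero sum $y$, let $\operatorname{ord}y$ be the least exponent with a nonzero coefficient. The sign of $y$ is the sign of that coefficient. This defines $\sigma$, so the RNN can be run on formal sums.

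A run involves only finitely many signs. Substituting a sufficiently small real $\xi>0$ therefore turns it into a run over the reals.

A *stream* is a sequence $y=(y_1,\dots,y_q)$ of positive formal sums whose orders are positive and distinct. These orders are its *points*. Let $h(y)$ be the state after reading items with sizes $y_1,\dots,y_q$ and profit $1$ each.

**Lemma 7.** *For every stream $y$, there is a set $Z(y)$ of at most $d$ positions with the following property. Let $e'_1,\dots,e'_q>0$ be in the same relative order as the points of $y$, with $e'_i=\operatorname{ord}y_i$ for $i\in Z(y)$. Then some stream $y'$ satisfies $\operatorname{ord}y'_i=e'_i$ for all $i$ and $h(y')=h(y)$.*

*Proof.* The sign of a real affine combination of the $y_i$ depends only on its coefficients and on the relative order of the points. By induction over the neurons, there are vectors $a_0,\dots,a_q\in\mathbb R^d$ such that
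$$h(y')=a_0+\sum_iy'_ia_i$$
for every stream $y'$ with the same relative order as $y$.

Scan the positions by increasing order of their points, and put $i$ into $Z=Z(y)$ if $a_i$ is not in the span of the vectors scanned before. Then $|Z|\le d$. For $i\notin Z$, write $a_i=\sum_{j\in Z}\alpha_{ij}a_j$, where $\alpha_{ij}\ne0$ only if $\operatorname{ord}y_j<\operatorname{ord}y_i$. Define
$$y'_i=\xi^{e'_i}\quad(i\notin Z),\qquad y'_j=y_j+\sum_{i\notin Z}\alpha_{ij}(y_i-y'_i)\quad(j\in Z).$$
All terms added to $y_j$ have order greater than $\operatorname{ord}y_j$, so its leading term is unchanged. Thus $y'$ is a stream with the prescribed points, and $\sum_i(y'_i-y_i)a_i=0$. ∎

A *pair* consists of two streams $y,\bar y$ of equal length with $h(y)=h(\bar y)$. Its *anchors* are the points of $y$ at $Z(y)$ and the points of $\bar y$ at $Z(\bar y)$. There are at most $2d$ anchors. Put
$$\Delta(x)=|\{i:\operatorname{ord}y_i>x\}|-|\{i:\operatorname{ord}\bar y_i>x\}|.$$
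A nonempty bounded open interval $J\subset(0,\infty)$ is *free* if it contains no point of either stream. Then $\Delta$ has a constant value $\Delta_0$ on $[\inf J,\sup J)$.

Starting from a free interval $J$, we use two kinds of *moves inside $J$*. At any time, the *gaps* of $J$ are the open intervals into which the current anchors cut it.

- *Append:* add $\xi^e$ to both streams, where $e\in J$ is not yet a point.
- *Squeeze* a gap $\Gamma$: by Lemma 7, move the points of $y$ in $\Gamma$ to the right, and those of $\bar y$ in $\Gamma$ to the left. They stay in $\Gamma$, keep their order, and end up strictly on opposite sides of its midpoint.

Both moves produce a pair. They leave points outside $J$ unchanged and do not decrease $\Delta$ anywhere. If $\Gamma$ contains $t$ points of $\bar y$, squeezing it creates a free interval on which
$$\Delta=\Delta(\inf\Gamma)+t\ge\Delta_0+t.\tag{5}$$

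Let $n_k=2^{k+1}d$. The next lemma is the counterpart, in our setting, of the space–gap inequality of Cormode and Veselý.

**Lemma 8.** *Let $k\ge1$ be an integer and $z>0$. Let $J$ be a free interval of a pair, on which $\Delta=\Delta_0$. By moves inside $J$, at most $n_k$ of which are appends, one can reach a pair such that*

*(a) $\Delta\ge\Delta_0+kn_k/(12z)$ on some free subinterval of $J$, or*

*(b) $J$ contains at least $z-k$ anchors.*

*Proof.* We use induction on $k$. If $z\le k$, then (b) already holds, so assume $z>k$.

For $k=1$, append $n_1=4d$ times. At least $n_1/2$ of the new points are not anchors. If (b) fails, then $J$ has fewer than $z$ gaps, and one of them contains at least $n_1/(2z)$ points of $\bar y$. Squeezing it gives (a).

For $k\ge2$, apply the induction hypothesis to $J$ with parameters $k-1$ and $z$. If its outcome is (b), we are done. Otherwise, we have a free interval $J'\subseteq J$ on which
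$$\Delta\ge\Delta_0+\frac{(k-1)n_{k-1}}{12z}.$$
Append inside $J'$ until exactly $n_{k-1}$ appends have been made, and choose a free interval $J''\subseteq J'$. Apply the induction hypothesis to $J''$ with parameters $k-1$ and $z'=z(k-1)/(k+1)$.

If the outcome is (a), the total increase of $\Delta$ is at least
$$\frac{(k-1)n_{k-1}}{12z}+\frac{(k+1)n_{k-1}}{12z}=\frac{kn_k}{12z},$$
and we are done.

Otherwise, $J''$ contains at least $z'-k+1$ anchors. We may assume that $J$ contains fewer than $z-k$. The number $u$ of anchors in $J\setminus J''$ is then less than $2z/(k+1)-1$. Hence at most $u+2<3z/k$ gaps of $J$ meet $J\setminus J''$. These gaps contain at least $n_{k-1}-2d\ge n_k/4$ points of $\bar y$. One of them contains at least $kn_k/(12z)$ such points, and squeezing it gives (a) by (5). ∎

*Proof of Theorem 6.* Let $k=\lfloor\log_4(\varepsilon n)\rfloor\ge1$, and suppose that $d<k/(96\varepsilon)$. Then
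$$n_k<\frac{2^kk}{48\varepsilon}\le\frac n{48}\qquad\text{and}\qquad z:=2d+k+1<\frac{k}{48\varepsilon}+2k\le\frac k{24\varepsilon}.$$
Apply Lemma 8 to the pair of empty streams and $J=(1,2)$. Outcome (b) would require $2d+1$ anchors, which is impossible. We therefore obtain a pair of length at most $n_k$ and a number $x$ in a free interval with $\Delta(x)>2\varepsilon n_k$.

To both streams, add an item of profit $n_k$ and size $1-\xi^x$. Fill up to $n$ items with items of profit $1$ and size $1$. Substituting a sufficiently small $\xi>0$ yields two Knapsack instances with the same final state.

In both instances, some optimum solution contains the item of profit $n_k$, because solutions without it have profit at most $n_k$. All stream items of order greater than $x$ fit alongside it simultaneously, and no other item does. The two optimum values are thus at most $2n_k$ and differ by $\Delta(x)>2\varepsilon n_k$. No single value $g(h_n)$ meets the guarantee for both, a contradiction. ∎

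An argument that bounds only the state dimension cannot give much more.

**Proposition 9.** *If the size and depth of the cell are unrestricted, the guarantees of Theorem 1 can be met with state dimension $O(\varepsilon^{-1}\log^2n\,\log(n/\varepsilon))$.*

*Proof.* Use the archive of Section 3 with $n+1$ in place of $n$, and let each epoch consist of one item. One application of the cell inserts this item into the empty table $G$. It then performs all archive operations in (E1) and (E2) of the next epoch, as in Lemma 5. No fine table has to be stored, so the state has dimension $O(LN)$.

By the proof of Lemma 3, $S_1$ is a sound table for all items, with loss $3L+15$ and unit in $(\Pi/\beta,\Pi]$. Take the candidates $(\Pi\beta^{-j-1},S_1[j])$ and conclude as for Theorem 1, with $Y=\emptyset$. ∎

## 5. Conclusions and Future Work

For a fixed small error, the least width of an RNN for the Knapsack Problem lies between $\Omega(\log n)$ and $O(\log^{3+\delta}n)$ for every $\delta>0$. The upper bound needs only one hidden layer. The exact power of the logarithm remains open.

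A gap also remains between the exponents $1$ and $3/2$ of $1/\varepsilon$. By Proposition 9, a lower bound with a larger exponent would have to account for the computation inside the cell. On the other side, merging tables with subquadratically many neurons at small depth would be a natural route to a better construction.
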